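# A Short Convergence Proof for the Regularized Smoothing Newton Method on Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kong, Sun and Xiu analyzed a regularized smoothing Newton method for symmetric cone complementarity problems. Their theorem assumes a continuously differentiable monotone mapping and a nonempty bounded solution set, and says that the iterates are bounded and accumulate only at solutions. The convergence is quadratic if, in addition, the mapping has a locally Lipschitz derivative and the Newton matrices at the iterates have only nonsingular accumulation points. We derive this theorem from two elementary inequalities, without semismoothness, generalized Jacobians, Jacobian consistency or degree theory. The proof also shows that the symmetry condition on the smoothing function and the spectral safeguard on the smoothing parameter can be dropped.

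**Keywords:** Symmetric cone complementarity problem; Euclidean Jordan algebra; Chen-Mangasarian smoothing function; Regularization; Quadratic convergence.

**AMS Subject Classification:** 65K05, 90C33

**Abbreviated Title:** A Short Convergence Proof for SCCP

## 1 Introduction

Let $K$ be the cone of squares of a Euclidean Jordan algebra $\mathcal J$. The symmetric cone complementarity problem (SCCP) asks for a pair $w=(x,y)\in\mathcal J\times\mathcal J$ with

$$x\in K,\qquad y=F(x)\in K,\qquad \langle x,y\rangle=0. \tag{1.1}$$

Particular choices of $K$ give the nonlinear, second-order cone and semidefinite complementarity problems. Throughout the paper, $F:\mathcal J\to\mathcal J$ is continuously differentiable and monotone, that is, $\langle F(u)-F(v),u-v\rangle\ge0$ for all $u,v\in\mathcal J$.

Hayashi, Yamashita and Fukushima [7] combined smoothing and regularization in a Newton method for second-order cones. Kong, Sun and Xiu [8, Theorem 5.4] carried the method and its convergence theorem over to (1.1). Their proof follows [7] once several tools are in place:

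- strong semismoothness of the projection onto $K$, due to Sun and Sun [16];
- estimates for the Clarke generalized Jacobian of a Löwner operator;
- a quantitative form of the Jacobian consistency of Chen, Qi and Sun [2];
- level-boundedness of the natural residual of a strongly monotone problem.

In this line of work, the iterates are bounded by means of weakly univalent functions, whose theory rests on topological degree; see [4, 6]. That approach also reaches some nonmonotone problems [6], which we do not consider.

We replace all of these tools by two inequalities. The first, (3.2), follows at once from monotonicity and bounds both the inner and the outer iterates. The second concerns a Chen-Mangasarian smoothing $\Pi_\mu$ of the projection $P_K$. For each $\bar z\in\mathcal J$ there is a constant $C$ such that

$$\|P_K(\bar z)-\Pi_\mu(z)-\Pi_\mu'(z)(\bar z-z)\|\le C(\|\bar z-z\|^2+\mu)\qquad\text{for all } z\in\mathcal J,\ \mu>0. \tag{1.2}$$

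This estimate involves the very derivative that the algorithm uses, so no comparison with a generalized Jacobian of $P_K$ is needed. In [8], that comparison is the reason for a symmetry condition on the smoothing function and for an eigenvalue-dependent bound on $\mu$. Neither is needed here. Beyond calculus, we use only the textbook facts stated in Section 2.1.

Several ideas in the proof come from earlier work. The boundedness argument combines Minty's device [11] with the standard recession analysis of monotone problems [3, 4]. The use of the Lyapunov operator of $|z|$, with separate treatment of the small eigenvalues, goes back to Sun and Sun [15]. Methods that treat $\mu$ as an unknown [13, 17, 10] also avoid Jacobian consistency. They rely on strong semismoothness in $(\mu,z)$ of particular smoothing functions, which yields a local estimate like (1.2) for those functions. Our contribution is a direct proof of (1.2) for the whole Chen-Mangasarian class, and the short convergence analysis that results.

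Section 2 collects the algebraic background. Section 3 proves the boundedness results, and Section 4 proves (1.2). The algorithm and its convergence theorem are in Section 5, where we also note a misprint in the statement of the algorithm in [8].

We write $G'(w)$ for the derivative of a mapping $G$. The Jacobian $\nabla G(w)$ of [8] is its adjoint, so the two are nonsingular together. Operators carry the operator norm, $I$ is the identity, and $A\prec B$ means that $B-A$ is positive definite. For $t\in\mathbb R$ we put $t_\pm=\max\{\pm t,0\}$.

## 2 Preliminaries

### 2.1 Euclidean Jordan algebras

The space $\mathcal J$ is finite dimensional. Its commutative product $\circ$ has an identity $e$ and satisfies $\langle u\circ v,h\rangle=\langle u,v\circ h\rangle$. Put $L(u)v=u\circ v$ and $Q(u)=2L(u)^2-L(u^2)$, and fix $M>0$ with

$$\|u\circ v\|\le M\|u\|\,\|v\|\qquad\text{for all } u,v\in\mathcal J.$$

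We use the following facts from Faraut and Korányi [5, Chapters III and IV].

- *The cone.* The set $K=\{u^2:u\in\mathcal J\}$ is a self-dual closed convex cone, and $Q(u)K\subseteq K$ for every $u$.
- *Spectral decomposition.* Each $z$ can be written as $z=\sum_{i=1}^r\lambda_ic_i$, where the real numbers $\lambda_i$ are its eigenvalues and $\{c_1,\dots,c_r\}$ is a Jordan frame. In particular, $c_i^2=c_i\ne0$, $c_i\circ c_j=0$ for $i\neq j$, and $\sum_ic_i=e$. Moreover, $z\in K$ if and only if all $\lambda_i\ge0$.
- *Peirce decomposition.* A Jordan frame determines an orthogonal decomposition $\mathcal J=\bigoplus_{i\le j}J_{ij}$ with $c_i\in J_{ii}$. The operator $L(\sum_lt_lc_l)$ acts on $J_{ij}$ as the scalar $(t_i+t_j)/2$.

For $f:\mathbb R\to\mathbb R$, the *Löwner operator* is $f(z)=\sum_if(\lambda_i)c_i$. Since the $c_i$ are orthogonal,

$$\|f(z)\|\le\|e\|\max_i|f(\lambda_i)|. \tag{2.1}$$

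In this way we obtain $z_+,z_-\in K$ and $|z|=z_++z_-$, with $z=z_+-z_-$ and $z_+\circ z_-=0$. Moreau's theorem [12] says that $P_K(z)$ and $P_K(-z)$ form the only orthogonal pair in $K$ with difference $z$. Hence $z_\pm=P_K(\pm z)$, the maps $z\mapsto z_\pm$ are nonexpansive, and

$$x=(x-y)_+\iff x\in K,\ y\in K,\ \langle x,y\rangle=0. \tag{2.2}$$

### 2.2 Derivative of the Löwner operator

Let $[s,t]_f=(f(s)-f(t))/(s-t)$ for $s\ne t$, and let $[t,t]_f=f'(t)$. The next formula is classical [9, 16]. For completeness we include the usual argument from matrix analysis [1, Chapter V].

**Lemma 2.1** *If $f:\mathbb R\to\mathbb R$ is continuously differentiable, then so is $z\mapsto f(z)$. Its derivative at $z=\sum_i\lambda_ic_i$ acts on $J_{ij}$ as the scalar $[\lambda_i,\lambda_j]_f$.*

**Proof.** For $f_n(t)=t^n$, the claim follows by induction from $z^{n+1}=z\circ z^n$, the product rule and the identity

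$$[s,t]_{f_{n+1}}=\tfrac12(s^n+t^n)+\tfrac12(s+t)[s,t]_{f_n}.$$

It therefore holds for polynomials. As $z$ ranges over a ball, its eigenvalues stay in a compact interval. Choose polynomials $p_n$ with $p_n\to f$ and $p_n'\to f'$ uniformly on that interval. Then $p_n(z)\to f(z)$ uniformly on the ball, by (2.1). Since $|[s,t]_{p_n-f}|\le\sup|p_n'-f'|$ on the interval, the derivatives converge uniformly to the stated operator. This proves the lemma. □

## 3 Total NR-function and Boundedness

For $\varepsilon\ge0$, let $F_\varepsilon(x)=F(x)+\varepsilon x$ and

$$H_{0,\varepsilon}(x,y)=\big(x-(x-y)_+,\ F_\varepsilon(x)-y\big). \tag{3.1}$$

The *total natural residual function* (total NR-function) is $H_{NR}=H_{0,0}$. It is Lipschitz on bounded sets, and by (2.2) its zeros are the solutions of (1.1).

**Theorem 3.1** *(a) For fixed $\varepsilon>0$, the level sets of $\|H_{0,\varepsilon}\|$ are bounded.*

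*(b) Suppose that the solution set of (1.1) is nonempty and bounded. If $0\le\varepsilon_k\to0$ and $H_{0,\varepsilon_k}(w_k)\to0$, then $\{w_k\}$ is bounded.*

**Proof.** Write $H_{0,\varepsilon}(x,y)=(a,b)$, $p=(x-y)_+$ and $q=(x-y)_-$. Then

$$x=p+a,\qquad y=q+a=F_\varepsilon(x)-b.$$

In both parts it is therefore enough to bound $p$. For $u\in K$, monotonicity at the points $u+a$ and $x$ gives $\langle F_\varepsilon(u+a)-F_\varepsilon(x),u-p\rangle\ge\varepsilon\|u-p\|^2$. Adding $\langle q,u-p\rangle=\langle q,u\rangle\ge0$, we obtain

$$\langle F_\varepsilon(u+a)-a-b,\ u-p\rangle\ge\varepsilon\|u-p\|^2\qquad\text{for all }u\in K. \tag{3.2}$$

(a) Taking $u=0$ gives $\varepsilon\|p\|\le\|F_\varepsilon(a)-a-b\|$. The right side is bounded when $(a,b)$ is bounded.

(b) Suppose that $\|p_k\|\to\infty$ and $p_k/\|p_k\|\to d\in K$ along a subsequence. Dividing (3.2) by $\|p_k\|$ and passing to the limit gives $\langle F(u),d\rangle\le0$ for all $u\in K$. Let $(\bar x,F(\bar x))$ be a solution, and put $x_t=\bar x+td\in K$ for $t\ge0$. For every $u\in K$,

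$$\langle F(u),u-x_t\rangle\ge\langle F(u),u-\bar x\rangle\ge\langle F(\bar x),u-\bar x\rangle\ge0.$$

Take $u=x_t+\tau v$ with $v\in K\cup\{-x_t\}$ and $0<\tau<1$. Dividing by $\tau$ and letting $\tau\downarrow0$ gives $\langle F(x_t),v\rangle\ge0$. Thus $F(x_t)\in K$ and $\langle F(x_t),x_t\rangle=0$. So $(x_t,F(x_t))$ is a solution for every $t\ge0$. Since $\|d\|=1$, this contradicts the boundedness of the solution set. □

## 4 Chen-Mangasarian Smoothing Function

Fix a continuously differentiable convex function $g:\mathbb R\to\mathbb R$ with

$$\lim_{t\to-\infty}g(t)=0,\qquad\lim_{t\to\infty}(g(t)-t)=0,\qquad 0<g'(t)<1\ \text{ for all } t. \tag{4.1}$$

For $\mu>0$, put $\gamma_\mu(t)=\mu g(t/\mu)$, and let $\Pi_\mu(z)=\gamma_\mu(z)$ be the associated Löwner operator.

### 4.1 Approximation and differentiability

The function $\gamma_\mu(t)-t_+$ increases for $t\le0$, decreases for $t\ge0$, and tends to zero as $t\to\pm\infty$. Together with (2.1), this gives

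$$0\le\gamma_\mu(t)-t_+\le\mu g(0),\qquad\|\Pi_\mu(z)-z_+\|\le\mu g(0)\|e\|. \tag{4.2}$$

Convexity gives similar information about the derivative.

**Proposition 4.1** *The mapping $\Pi_\mu$ is continuously differentiable. For every $z$, the operator $V=\Pi_\mu'(z)$ is symmetric, satisfies $0\prec V\prec I$, and obeys*

$$\|\Pi_\mu(z)-Vz\|\le\mu g(0)\|e\|,\qquad\|L(z_+)-L(|z|)V\|\le\mu g(0). \tag{4.3}$$

**Proof.** By Lemma 2.1, $\Pi_\mu$ is continuously differentiable and $V$ acts on $J_{ij}$ as $[\lambda_i,\lambda_j]_{\gamma_\mu}\in(0,1)$. By (2.1) and the Peirce decomposition, (4.3) reduces to the scalar inequalities

$$0\le\gamma_\mu(t)-t\gamma_\mu'(t)\le\mu g(0),\qquad \big|s_++t_+-\alpha(|s|+|t|)\big|\le2\mu g(0), \tag{4.4}$$

where $s\ge t$ and $\alpha=[s,t]_{\gamma_\mu}$.

Suppose first that $st\ge0$. Let $\ell$ be the affine function of slope $\alpha$ that agrees with $\gamma_\mu$ at $s$ and $t$. Since $0$ is not strictly between $t$ and $s$, convexity gives $\ell(0)\le\gamma_\mu(0)$. Hence, for $\tau\in\{s,t\}$,

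$$\big|\tau_+-\alpha|\tau|\big|=\tau_+-\alpha\tau\le\gamma_\mu(\tau)-\alpha\tau=\ell(0)\le\mu g(0).$$

This proves the second inequality of (4.4) in this case. With $s=t$ it also proves the first.

If $s>0>t$, then $s_++t_+-\alpha(|s|+|t|)=(\gamma_\mu(t)-t_+)-(\gamma_\mu(s)-s_+)$, and (4.2) applies. □

### 4.2 Linearization error

We now prove (1.2) with explicit constants.

**Theorem 4.2** *Let $\bar z\in\mathcal J$, and choose $\delta>0$ so that every nonzero eigenvalue of $\bar z$ has modulus at least $2\delta$. Then, for all $z\in\mathcal J$ and $\mu>0$,*

$$\|\bar z_+-\Pi_\mu(z)-\Pi_\mu'(z)(\bar z-z)\|\le\frac{4M}{\delta}\|\bar z-z\|^2+\Big(\|e\|+\frac{2\|\bar z\|}{\delta}\Big)g(0)\,\mu.$$

**Proof.** Put $h=\bar z-z$, $V=\Pi_\mu'(z)$ and

$$R=\bar z_+-V\bar z=(I-V)\bar z_++V\bar z_-.$$

By (4.3), the quantity to be estimated is at most $\|R\|+\mu g(0)\|e\|$.

Write $z=\sum_i\lambda_ic_i$. Let $c$ be the sum of those $c_i$ with $|\lambda_i|\le\delta$, and let $Q=Q(c)=2L(c)^2-L(c)$. By the Peirce decomposition, $Q$ is the orthogonal projector onto the sum of the spaces $J_{ij}$ with $|\lambda_i|,|\lambda_j|\le\delta$. It commutes with $V$ and $L(|z|)$, and $Qe=c$. We estimate $(I-Q)R$ and $QR$ in turn.

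*(i) The component $(I-Q)R$.* Since $z_+\circ z_-=\bar z_+\circ\bar z_-=0$,

$$|z|\circ\bar z_+-z_+\circ\bar z=z_-\circ\bar z_++z_+\circ\bar z_-=-(\bar z_+-z_+)\circ(\bar z_--z_-).$$

Therefore

$$L(|z|)R=\big(L(z_+)-L(|z|)V\big)\bar z-(\bar z_+-z_+)\circ(\bar z_--z_-).$$

On the range of $I-Q$, the eigenvalues $(|\lambda_i|+|\lambda_j|)/2$ of $L(|z|)$ exceed $\delta/2$. By (4.3) and nonexpansiveness,

$$\frac\delta2\|(I-Q)R\|\le\|L(|z|)R\|\le\mu g(0)\|\bar z\|+M\|h\|^2. \tag{4.5}$$

*(ii) The component $QR$.* If $v\in K$, then $Qv=u^2$ for some $u$, and so

$$\|Qv\|\le M\|u\|^2=M\langle e,Qv\rangle=M\langle c,v\rangle.$$

Since $0\prec V\prec I$, it follows that

$$\|QR\|\le\|Q\bar z_+\|+\|Q\bar z_-\|\le M\langle c,|\bar z|\rangle. \tag{4.6}$$

Fix $i$ with $|\lambda_i|\le\delta$, and put $h_i=\bar z-\lambda_ie$. Every eigenvalue $t$ of $\bar z$ satisfies $(t-\lambda_i)^2\ge\delta|t|/2$, because either $t=0$ or $|t-\lambda_i|\ge|t|/2\ge\delta$. Thus $h_i^2-\frac\delta2|\bar z|\in K$. Also $c_i\circ(h_i-h)=c_i\circ(z-\lambda_ie)=0$, so

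$$\langle c_i,h_i^2-h^2\rangle=\langle c_i\circ(h_i-h),\,h_i+h\rangle=0.$$

As $c_i\in K$, these two facts give $\frac\delta2\langle c_i,|\bar z|\rangle\le\langle c_i,h^2\rangle$. Summing over such $i$ and using $e-c\in K$, we get

$$\frac\delta2\langle c,|\bar z|\rangle\le\langle c,h^2\rangle\le\langle e,h^2\rangle=\|h\|^2. \tag{4.7}$$

Combining (4.5)–(4.7) yields $\|R\|\le\frac{4M}\delta\|h\|^2+\frac2\delta\mu g(0)\|\bar z\|$, as required. □

## 5 Regularized Smoothing Function and Convergence

For $\mu,\varepsilon>0$, define the continuously differentiable functions

$$H_{\mu,\varepsilon}(x,y)=\big(x-\Pi_\mu(x-y),\ F_\varepsilon(x)-y\big),\qquad\Psi_{\mu,\varepsilon}=\tfrac12\|H_{\mu,\varepsilon}\|^2.$$

By (3.1) and (4.2), every $w=(x,y)$ satisfies

$$\|H_{\mu,\varepsilon}(w)-H_{0,\varepsilon}(w)\|\le\mu g(0)\|e\|,\qquad\|H_{0,\varepsilon}(w)-H_{NR}(w)\|=\varepsilon\|x\|. \tag{5.1}$$

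With $V=\Pi_\mu'(x-y)$, the derivative is

$$H_{\mu,\varepsilon}'(w)(a,b)=\big(a-V(a-b),\ F'(x)a+\varepsilon a-b\big). \tag{5.2}$$

The method of [7, 8] can now be stated. We abbreviate $H_k=H_{\mu_k,\varepsilon_k}$, $\Psi_k=\Psi_{\mu_k,\varepsilon_k}$ and $\theta_k=\|H_{NR}(w^{(k)})\|$.

**ALGORITHM** The data are $0<\bar\eta\le\eta<1$, $\rho\in(0,1)$, $\sigma\in(0,1/2)$, $\kappa>0$, $\beta_0>0$ and $w^{(0)}\in\mathcal J\times\mathcal J$.

**Step 0** Put $\mu_0=\varepsilon_0=\theta_0$ and $k=0$.

**Step 1** If $\theta_k=0$, stop.

**Step 2** Starting from $v=w^{(k)}$, repeat the following.

- **2.1** Solve $H_k'(v)d=-H_k(v)$.
- **2.2** If $\|H_k(v+d)\|\le\beta_k$, leave the loop with $w^{(k+1)}=v+d$.
- **2.3** Replace $v$ by $v+\tau d$, where $\tau$ is the largest of $1,\rho,\rho^2,\dots$ with $\Psi_k(v+\tau d)\le(1-2\sigma\tau)\Psi_k(v)$.
- **2.4** If $\|H_k(v)\|\le\beta_k$, leave the loop with $w^{(k+1)}=v$.

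**Step 3** Increase $k$ by one, choose any $\bar\mu_k\in(0,\infty]$, and return to Step 1 with

$$\mu_k=\min\{\kappa\theta_k^2,\ \mu_0\bar\eta^k,\ \bar\mu_k\},\qquad\varepsilon_k=\min\{\kappa\theta_k^2,\ \varepsilon_0\bar\eta^k\},\qquad\beta_k=\beta_0\eta^k.$$

**Remark 5.1** In [8], $\bar\mu_k$ is a specific positive threshold computed from $\theta_k$ and the eigenvalues of $x^{(k)}-y^{(k)}$, and its analysis assumes $g(t)-t=g(-t)$. We allow every choice of $\bar\mu_k$, including that one and $\bar\mu_k=\infty$, and we do not assume this symmetry.

**Remark 5.2** Step 2.0 of the manuscript [8] prints $w^{(0)}$ as the starting point of the inner loop. We read this as a misprint for $w^{(k)}$. The algorithm is presented there as a direct extension of [7], and the nonsingularity hypothesis concerns the Newton matrix at $w^{(k)}$. The starting point matters only in part (b) of Theorem 5.2.

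We first check, by the usual damped Newton argument, that the iterates exist.

**Proposition 5.1** *Step 2 is well defined and ends after finitely many repetitions.*

**Proof.** When Step 2 is entered, $\mu_k,\varepsilon_k>0$. Suppose that $H_k'(v)(a,b)=0$, and put $h=a-b$. By (5.2), $a=Vh$ and $b=(V-I)h$, so $\langle a,b\rangle\le0$. The second component of (5.2) and monotonicity give $\langle a,b\rangle\ge\varepsilon_k\|a\|^2$. Hence $a=0$, and then $b=0$. So $H_k'(v)$ is invertible for every $v$, and the Newton direction $d(v)$ is continuous in $v$.

The inner iterates stay in a level set $\Omega$ of $\Psi_k$, which is compact by Theorem 3.1(a) and (5.1). Now $\Psi_k'(v)d(v)=-2\Psi_k(v)$, the direction $d(v)$ is bounded on $\Omega$, and $\Psi_k'$ is uniformly continuous on bounded sets. Therefore, as $\tau\downarrow0$,

$$\Psi_k(v+\tau d(v))=(1-2\tau)\Psi_k(v)+o(\tau)\qquad\text{uniformly for }v\in\Omega. \tag{5.3}$$

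If $\Psi_k(v)=0$, the loop ends in Step 2.2. Otherwise (5.3) shows that the step size in Step 2.3 exists.

Suppose that the loop never ends. Then $\Psi_k(v)>\beta_k^2/2$ after every repetition, so by (5.3) the step sizes are bounded away from zero. Step 2.3 then drives $\Psi_k(v)$ to zero, a contradiction. □

If the algorithm stops in Step 1, it has found a solution. The remaining case is covered by the following result, which contains [8, Theorem 5.4].

**Theorem 5.2** *Let $F$ be continuously differentiable and monotone, and let the solution set of (1.1) be nonempty and bounded. Let $\{w^{(k)}\}$ be an infinite sequence generated by the algorithm.*

*(a) The sequence is bounded, and each of its accumulation points solves (1.1).*

*(b) Suppose also that $F'$ is locally Lipschitz and that every accumulation point of $\{H_{\mu_k,\varepsilon_k}'(w^{(k)})\}$ is nonsingular. Then $\{w^{(k)}\}$ converges to a solution $w^*$, and*

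$$\|w^{(k+1)}-w^*\|=O(\|w^{(k)}-w^*\|^2).$$

**Proof.** All constants implied by $O(\cdot)$ are independent of $k$.

(a) The parameters $\mu_k,\varepsilon_k,\beta_k$ are $O(\eta^k)$, and $\|H_k(w^{(k+1)})\|\le\beta_k$. By (5.1), $H_{0,\varepsilon_k}(w^{(k+1)})\to0$, so the sequence is bounded by Theorem 3.1(b). Using (5.1) again, we get

$$\theta_{k+1}\le\beta_k+O(\mu_k+\varepsilon_k)=O(\eta^k). \tag{5.4}$$

Thus $H_{NR}$ vanishes at every accumulation point.

(b) The operators $A_k=H_k'(w^{(k)})$ form a bounded sequence by (5.2). They are invertible, as are all their accumulation points, so $\{A_k^{-1}\}$ is bounded. Let

$$\hat w^{(k)}=w^{(k)}-A_k^{-1}H_k(w^{(k)})$$

be the first point tested in Step 2.2. By (5.1) and (5.4),

$$\|\hat w^{(k)}-w^{(k)}\|=O(\theta_k+\mu_k+\varepsilon_k)=O(\eta^k). \tag{5.5}$$

In particular, $\{\hat w^{(k)}\}$ is bounded.

Fix an accumulation point $w^*=(x^*,y^*)$, and put $z^*=x^*-y^*$ and $\Delta_k=\|w^{(k)}-w^*\|$. By (a), $x^*=z^*_+$ and $y^*=F(x^*)$. Since $H_{NR}$ is Lipschitz on bounded sets, $\theta_k=O(\Delta_k)$. Step 3 then gives, for $k\ge1$,

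$$\mu_k+\varepsilon_k\le2\kappa\theta_k^2=O(\Delta_k^2). \tag{5.6}$$

Write $w^{(k)}=(x,y)$ and $z=x-y$. By (5.2),

$$A_k(w^*-\hat w^{(k)})=H_k(w^{(k)})+A_k(w^*-w^{(k)})=\begin{pmatrix}z^*_+-\Pi_{\mu_k}(z)-\Pi_{\mu_k}'(z)(z^*-z)\\[2pt] F(x)+F'(x)(x^*-x)-F(x^*)+\varepsilon_kx^*\end{pmatrix}.$$

The first component is $O(\Delta_k^2+\mu_k)$ by Theorem 4.2. The second is $O(\Delta_k^2+\varepsilon_k)$, because $F'$ is Lipschitz on bounded sets. By (5.6), there is a constant $C>0$ such that

$$\|\hat w^{(k)}-w^*\|\le C\Delta_k^2\qquad\text{for all }k\ge1. \tag{5.7}$$

It remains to show that $\hat w^{(k)}$ is eventually accepted, which we do in the standard way (compare [7, 14]). Let $S=\{k\ge1:C\Delta_k\le1/2\}$. This set is infinite because $w^*$ is an accumulation point. For $k\in S$, (5.7) gives $\Delta_k\le\|\hat w^{(k)}-w^{(k)}\|+\Delta_k/2$, so $\Delta_k=O(\eta^k)$ by (5.5). It follows from (5.1), (5.6) and (5.7) that

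$$\|H_k(\hat w^{(k)})\|=O\big(\|\hat w^{(k)}-w^*\|+\mu_k+\varepsilon_k\big)=O(\Delta_k^2)=O(\eta^{2k})\qquad(k\in S).$$

For all sufficiently large $k\in S$, this is at most $\beta_k=\beta_0\eta^k$. Step 2.2 then sets $w^{(k+1)}=\hat w^{(k)}$, and so

$$\Delta_{k+1}\le C\Delta_k^2\le\Delta_k/2.$$

In particular $k+1\in S$. By induction, these inequalities hold for all large $k$. Hence $w^{(k)}$ converges to $w^*$ quadratically. □
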